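# Lowering the Discount Factor Is Minimax Optimal in Batch Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming often finds better policies when it uses a discount factor below the one that defines the objective. Existing explanations compare upper bounds for particular algorithms, so they leave open whether a better algorithm would make this bias unnecessary. We show that, for learning from a batch of transitions, none does. Suppose that the features approximate the optimal value function of each horizon $h$ to within $\epsilon(h)$. For every nondecreasing $\epsilon$, we determine the smallest worst-case loss of any learner. For a fixed number of features and fixed data coverage, our bounds match up to constants and a logarithm of the sample size. The optimum is attained by solving the problem once, with a single lower discount factor. With state aggregation, ordinary approximate value iteration suffices. At long horizons, a constant approximation error $\epsilon$ costs order $\sqrt\epsilon$ per step, and exact features give the rate $n^{-1/4}$. In contrast, a learner that is consistent for exact features can lose a constant per step, however small $\epsilon$ is.

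## 1 Introduction

The discount factor $\gamma$ of a Markov decision process (MDP) is part of the objective, but practitioners treat it as a parameter of the algorithm. Petrik and Scherrer [12] observed that approximate value iteration plays Tetris much better when it is run with a smaller factor $\beta$. They bounded the loss by a discount error plus an approximation error, the latter governed by how the accuracy of the features depends on $\beta$. They also cautioned that minimizing a loose upper bound does not explain an actual improvement. Later work obtained similar trade-offs for estimated models [6], temporal difference learning [1], offline learning [5] and partial observability [10].

In several models, the error amplification behind this trade-off can be avoided. If every Bellman update is accurate, then non-stationary policies [13] or residual minimization [16] remove it, and the dual Halpern iteration [8] reduces it to a logarithm. For state aggregation, on-policy weights remove it [15]. One may therefore suspect that a lower discount factor only compensates for a poor algorithm.

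We prove the opposite when the data are a fixed batch of transitions and the features are only known to approximate optimal value functions. Write $H=1/(1-\gamma)$ and $h=1/(1-\beta)$. Let $B$ bound the span of the optimal value functions, let $\epsilon(h)$ be the accuracy of the features, and let $n$ be the sample size. The minimax loss per step is given by

$$\Psi(n)=\min\left\{1,\ \inf_{1\le h\le H}\left[B\Big(\frac1h-\frac1H\Big)+h\,\epsilon(h)+h\sqrt{\frac Bn}\right]\right\}.\tag{1}$$

Precisely, every learner loses at least a constant times $\Psi(n)$. A single lower discount factor loses at most a constant times $\Psi(n/(Cd\ln 2n))$, where $d$ is the number of features and $C$ measures the coverage of the data. The lower bound allows unlimited computation, any combination of discount factors, and randomized non-stationary policies.

The table lists three cases, up to constants. Each applies when the listed horizon is at most $H$ and the listed loss is at most one.

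| Features and data | Best horizon $h$ | Minimax loss per step |
|---|---|---|
| $\epsilon(h)=\epsilon$, $n\to\infty$ | $(B/\epsilon)^{1/2}$ | $(B\epsilon)^{1/2}$ |
| $\epsilon(h)=\epsilon h$ as in [12], $n\to\infty$ | $(B/\epsilon)^{1/3}$ | $(B^2\epsilon)^{1/3}$ |
| $\epsilon(h)=0$, $n$ samples | $(Bn)^{1/4}$ | $(B^3/n)^{1/4}$ |

The closest optimality result is tabular: there, discounting attains the minimax average-reward rate $n^{-1/2}$ [18]. With function approximation, an upper bound of order $n^{-1/4}$ is known under Bellman completeness [9]. When only the optimal value function is representable, Xie and Jiang [17] give an upper bound at a fixed discount factor. The lower bounds we know of concern one algorithm [14], policy evaluation [2], or weaker coverage, under which learning is impossible [4].

Section 2 defines the problem. Section 3 proves the upper bound, first for approximate value iteration with aggregation and then for arbitrary features. Section 4 proves the lower bound, which is the main contribution. Section 5 shows that the bias is necessary and that its size cannot be chosen from the batch alone.

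## 2 Framework and Notation

**Definition 1.** An *instance* consists of a finite MDP $(S,A,P,r)$ with possibly random rewards in $[0,1]$, an initial distribution $\rho$, a sampling distribution $\mu$ on $S\times A$, and a linear space $\mathcal F$ of functions on $S\times A$.

We fix $\gamma\in[1/2,1)$. A discount factor $\beta\in[0,\gamma]$ always has horizon $h=1/(1-\beta)$. Its optimal value functions are $v_\beta$ and $q_\beta$, and $\mathrm{gap}_\beta(s,a)=v_\beta(s)-q_\beta(s,a)$. We write $\mathrm{sp}(f)=\max f-\min f$ and $\bar f(s)=\max_a f(s,a)$.

**Assumption 2.** For given $d$, $C$, $B\in[1,H]$ and a nondecreasing function $\epsilon:[1,H]\to[0,\infty)$:

1. *Accuracy.* $\dim\mathcal F\le d$, and $\min_{f\in\mathcal F}\|f-q_\beta\|_\infty\le\epsilon(h)$ for all $\beta\le\gamma$.
2. *Span.* $\mathrm{sp}(v_\beta)\le B$ for all $\beta\le\gamma$.
3. *Coverage.* $\rho(s')\le C\mu(s',a')$ and $P(s'\mid s,a)\le C\mu(s',a')$ for all $s,a,s',a'$.

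The first condition plays the role of Assumption 4 of [12], but it concerns only the optimal value functions, not the iterates of an algorithm. The second always holds with $B=H$. The third is the standard strong form of concentrability [11, 17].

An instance is *aggregated* if $S$ is partitioned into *cells*, $\mathcal F$ consists of the functions that are constant on each *block* (a cell paired with an action), and each block has $\mu$-mass at least $1/C$.

A *learner* knows $S,A,\rho,\mu,\mathcal F$ and all the parameters above. It receives $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. It returns a Markov policy $\pi=(\pi_t)_{t\ge0}$, which may be randomized and may depend on the state in any way. The loss per step is

$$e(\pi):=(1-\gamma)\,\rho^\top(v_\gamma-v^\pi_\gamma)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbf E_\pi\,\mathrm{gap}_\gamma(s_t,a_t)\ \in[0,1].\tag{2}$$

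The *minimax loss* $\mathcal E_n$ is the infimum over learners of the supremum of $\mathbf E\,e(\pi)$ over all instances satisfying Assumption 2. The number of states is not restricted.

## 3 Error Bounds

We start with the discount error. Bounds in terms of the span are known [7, 18], and we need the following form.

**Lemma 3.** *For every policy $\pi$ and every $\beta\le\gamma$,*

$$e(\pi)\le(\gamma-\beta)B+(1-\gamma)\sum_{t\ge 0}\gamma^t\,\mathbf E_\pi\,\mathrm{gap}_\beta(s_t,a_t).$$

*Proof.* For any policy $\pi'$, telescoping gives

$$\rho^\top(v_\gamma^{\pi'}-v_\beta)=\sum_t\gamma^t\,\mathbf E_{\pi'}\big[-\mathrm{gap}_\beta(s_t,a_t)+(\gamma-\beta)v_\beta(s_{t+1})\big].$$

Subtract this identity for $\pi$ from the identity for a $\gamma$-optimal policy. Then use $\mathrm{gap}_\beta\ge0$ and $\mathrm{sp}(v_\beta)\le B$. $\square$

Since $\gamma-\beta=1/h-1/H$, this accounts for the first term of (1).

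### 3.1 Approximation and Estimation Error Bounds

Fix $\beta$. Call $f$ *regular* if $0\le f\le h$ and $\mathrm{sp}(f)\le4B$. The temporal difference of $f$ on a transition is

$$Z_f=r+\beta\bar f(s')-f(s,a)=\big[r-(1-\beta)\bar f(s')\big]+\big[\bar f(s')-f(s,a)\big].\tag{3}$$

For regular $f$, the first bracket lies in $[-1,1]$, so $|Z_f|\le5B$. The next lemma is a one-step version of the total variance argument of [3].

**Lemma 4.** *Let $0\le g\le h$ and $\|g-q_\beta\|_\infty\le\epsilon\le1$. Put*

$$g_0=g-\min g,\qquad \xi=\bar g(s')-g(s,a),\qquad U=\beta\bar g_0(s')^2-g_0(s,a)^2.$$

*Then $g$ is regular, $|Z_g-\xi|\le1$, and $|U|\le8B|\xi|+4B$. Conditionally on any $(s,a)$,*

$$|\mathbf EZ_g|\le2\epsilon,\qquad \mathbf E\xi^2\le\mathbf EU+28B.$$

*Proof.* We have $\mathrm{sp}(q_\beta)\le1+B$, so $\mathrm{sp}(g)\le4B$. Eq. (3) gives $|Z_g-\xi|\le1$, and the Bellman equation for $q_\beta$ gives $|\mathbf EZ_g|\le2\epsilon$. Hence $\mathbf E\xi\ge-3$. The remaining claims follow from

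$$\bar g_0(s')^2-g_0(s,a)^2=\xi\,\big(\bar g_0(s')+g_0(s,a)\big)=\xi^2+2g_0(s,a)\,\xi$$

and from $0\le(1-\beta)\bar g_0^2\le\bar g_0\le4B$. $\square$

On an aggregated instance, least-squares value iteration is $f_{k+1}=\hat Lf_k$. On each block, $\hat Lf$ is the sample average of $r+\beta\bar f(s')$, or zero if the block has no samples. This operator is a $\beta$-contraction, so the iterates converge to some $\hat f$. We write $\hat{\mathbf E}$ for the average over the whole batch.

**Theorem 5.** *On an aggregated instance, let $\pi$ be greedy for $\hat f$, and let $\Lambda=\ln(2C/\delta)$. With probability at least $1-\delta$,*

$$e(\pi)\le(\gamma-\beta)B+6h\,\epsilon(h)+500\,h\sqrt{BC\Lambda/n}.$$

*Proof.* Write $\epsilon=\epsilon(h)$ and set

$$\eta=\sqrt{C\Lambda/(nB)},\qquad\theta=\eta/C,\qquad\text{so that}\qquad \frac{\Lambda}{\theta n}=\eta B=\sqrt{BC\Lambda/n}.\tag{4}$$

We may assume $6h\epsilon+500h\eta B\le1$, since $e(\pi)\le1$. Let $g$ be a best approximation of $q_\beta$ in $\mathcal F$, clipped to $[0,h]$.

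For $\sigma=\pm1$, let $g_\sigma=g-8\sigma\eta g_0^2$. The map $x\mapsto x-8\sigma\eta x^2$ is increasing on $[0,4B]$, so it commutes with the maximum over actions. Therefore $Y:=\sigma Z_{g_\sigma}=\sigma Z_g-8\eta U$. By Lemma 4,

$$|Y|\le2|\xi|+2,\qquad \mathbf E[Y+8\eta\xi^2\mid s,a]\le2\epsilon+224\eta B.$$

Let $\tau=2\epsilon+250\eta B\le1$. Fix a block, let $w\le C$ be its indicator divided by its mass, and let $X=w(Y-\tau)$. Then $\theta|X|\le1$ and $\theta X^2\le\eta w(8\xi^2+18)$. Apply Markov's inequality to $\exp(\theta\sum_iX_i)$, using $e^x\le1+x+x^2$ for $|x|\le1$. With probability at least $1-e^{-\Lambda}$,

$$\hat{\mathbf E}X\le\mathbf EX+\theta\,\mathbf EX^2+\eta B\le2\epsilon+243\eta B-\tau<0.$$

There are at most $C$ blocks, so with probability at least $1-\delta$ this holds for all blocks and both signs. On that event every block has a sample, and $\sigma(\hat Lg_\sigma-g_\sigma)\le\tau$.

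The operator $\hat L$ is monotone, and $\hat L(f+c)=\hat Lf+\beta c$ for constants $c$. Iterating gives $\sigma(\hat f-g_\sigma)\le h\tau$. Since $\sigma(g_\sigma-g)\le0$, we obtain $\|\hat f-q_\beta\|_\infty\le\epsilon+h\tau$. Every greedy action thus has $\mathrm{gap}_\beta\le2\epsilon+2h\tau$, and Lemma 3 concludes. $\square$

With general features, value iteration may diverge. We instead compare candidates in pairs, an idea due to Xie and Jiang [17]. Their comparison uses a partition for each pair, whereas ours uses a single test function.

Let $\mathcal G$ be a finite set of regular functions. Put $\Lambda=\ln(2|\mathcal G|^3/\delta)$ and define $\eta,\theta$ by (4). Let $\mathcal N$ be the set of distributions $\nu\le C\mu$ on $S\times A$. For $f,g\in\mathcal G$, choose

$$\nu_{f,g}\in\arg\max_{\nu\in\mathcal N}\mathbf E_\nu\big[\,|g-f|+12\eta g_0^2\,\big],\qquad w_{f,g}=\mathrm{sign}(g-f)\,\frac{d\nu_{f,g}}{d\mu},$$

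with $\mathrm{sign}(0)=1$. Let $\mathcal W$ be the set of these test functions. The learner selects

$$\hat f\in\arg\min_{f\in\mathcal G}\ \max_{w\in\mathcal W}\ \hat{\mathbf E}\big[wZ_f-\theta(wZ_f)^2\big].$$

**Theorem 6.** *Let $\epsilon=\min_{g\in\mathcal G}\|g-q_\beta\|_\infty$, and let $\pi$ be greedy for $\hat f$. With probability at least $1-\delta$,*

$$e(\pi)\le(\gamma-\beta)B+18h\epsilon+1400\,h\sqrt{BC\Lambda/n}.$$

*Proof.* We may assume $\epsilon\le1$ and $1400h\eta B\le1$. For $X=wZ_f$ we then have $\theta|X|\le5\eta B\le1/2$. For $|x|\le1/2$,

$$e^{x-x^2}\le1+x,\qquad e^{-x+x^2}\le1-x+4x^2.$$

Markov's inequality and a union bound show that, with probability at least $1-\delta$, all $f\in\mathcal G$ and $w\in\mathcal W$ satisfy

$$\mathbf EX-4\theta\,\mathbf EX^2-\eta B\ \le\ \hat{\mathbf E}[X-\theta X^2]\ \le\ \mathbf EX+\eta B.$$

Let $g\in\mathcal G$ attain $\epsilon$. By Lemma 4, its score is at most $2\epsilon+\eta B$, so the same holds for $f=\hat f$. With $\nu=\nu_{f,g}$ and $w=w_{f,g}$, it follows that

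$$\mathbf E_\mu[wZ_f]\le2\epsilon+2\eta B+4\eta\,\mathbf E_\nu Z_f^2.\tag{5}$$

Let $u=|g-f|$ and $M=\mathbf E_\nu[u+12\eta g_0^2]$. Given $s'$, let $a'$ maximize $\max\{f(s',\cdot),g(s',\cdot)\}$, and put $u'=u(s',a')$. Then

$$|\bar f(s')-\bar g(s')|\le u',\qquad 0\le\bar g(s')-g(s',a')\le u'.$$

By coverage, the law of $(s',a')$ belongs to $\mathcal N$. Hence $\mathbf E_\nu[u'+12\eta g_0(s',a')^2]\le M$. Since $\bar g_0(s')^2\le g_0(s',a')^2+8Bu'$,

$$\mathbf E_\nu\big[u'+12\eta\bar g_0(s')^2\big]\le M+96\eta BM.\tag{6}$$

Next, $|Z_f-Z_g|\le\min\{10B,\,u+u'\}$. Writing $Z_f=\xi+(Z_g-\xi)+(Z_f-Z_g)$ and using Lemma 4,

$$\mathbf E_\nu Z_f^2\le3(\mathbf E_\nu U+28B)+3+60BM.\tag{7}$$

Finally, $g-f=Z_f-Z_g+\beta(\bar g(s')-\bar f(s'))$. Multiply by $w$, take expectations, and apply (5) and (7):

$$\mathbf E_\nu u\le4\epsilon+350\eta B+240\eta BM+12\eta\,\mathbf E_\nu U+\beta\,\mathbf E_\nu u'.$$

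Substituting the definition of $U$ and using (6) gives

$$M\le4\epsilon+350\eta B+(\beta+336\eta B)M.$$

As $336\eta B\le1/(2h)$, we get $M\le8h\epsilon+700h\eta B$.

For any state $s$, $\mathrm{gap}_\beta(s,\pi(s))$ is at most the sum of $|f-q_\beta|$ at a $\beta$-optimal action and at $\pi(s)$. At each time, both resulting state-action distributions lie in $\mathcal N$. The expected gap is therefore at most $2(M+\epsilon)$, and Lemma 3 concludes. $\square$

*Remark* 7. Theorem 6 does not use linearity, so it applies to any function class with a finite cover. At $\beta=\gamma$ it improves the rate $n^{-1/4}$ of [17] to $n^{-1/2}$, at the price of knowing $\mu$. Like the method of [17], it enumerates the candidates and is not computationally efficient.

### 3.2 Global Error Bound

**Theorem 8.** *There is an absolute constant $K$ such that*

$$\mathcal E_n\le K\,\Psi\!\left(\frac{n}{Cd\ln2n}\right).$$

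*The bound is attained with a single discount factor $\beta\le\gamma$. On aggregated instances it is attained by approximate value iteration.*

*Proof.* Choose $h$ within a factor two of the infimum defining the right side. We may assume $h\le n$ and $\epsilon(h)+1/n\le1$, since otherwise the claim follows from $e(\pi)\le1$.

The ball $\{f\in\mathcal F:\|f\|_\infty\le2h\}$ contains a best approximation of $q_\beta$. It has a $1/n$-net of size at most $(1+4hn)^d$. Clip the net to $[0,h]$ and let $\mathcal G$ consist of its regular members. By Lemma 4, $\mathcal G$ contains a function within $\epsilon(h)+1/n$ of $q_\beta$. Apply Theorem 6 with $\delta=1/n$, for which $\Lambda\le10d\ln2n$.

For aggregated instances, use Theorem 5. There are at most $d$ blocks, so its union bound also holds with $\Lambda=\ln(2d/\delta)$. $\square$

## 4 Bound Tightness

We now show that no learner improves on the best single discount factor.

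**Theorem 9.** *If $d\ge24$ and $C\ge30$, then for all $\gamma$, $B$, $\epsilon(\cdot)$ and $n$,*

$$\mathcal E_n\ge2^{-22}\,\Psi(n).$$

*This holds even on aggregated instances with two actions and uniform $\mu$ and $\rho$.*

The difficulty is that the features must be accurate at all discount factors simultaneously. A wrong action must be costly in a constant fraction of the steps, yet no short-horizon value function may reveal it.

### 4.1 Hidden Types

A *template* is a small MDP with actions $\{+,-\}$ whose states, called *types*, are partitioned into cells. Its *lift* has $m$ states of each type. A transition draws the reward and the next type from the template, and then a uniform state of that type. Within each cell, the names of the states are permuted uniformly at random. We take $\mu$ and $\rho$ uniform, and let $\mathcal F$ be the functions constant on blocks.

The lift has the same optimal values as the template. If there are at most 15 types and 12 cells, it is aggregated and satisfies coverage with $C=30$ and $d=24$.

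Let $O$ be the law of (cell, action, reward, next cell) when the type and action are uniform. The next lemma says that a learner sees little more than $O$. Hiding structure in a large state space in this way, and cancelling it with decoy states, follows [4]; see also [2].

**Lemma 10.** *Consider two templates with the same types and cells, with laws $O$ and $O'$. Fix a learner, a time $t$ and a type $z_0$. Let $s_*$ be a uniform state of type $z_0$. The values of $\mathbf E\,\pi_t(+\mid s_*)$ in the two lifts differ by at most*

$$\mathrm{TV}(O^{\otimes n},O'^{\otimes n})+(2n+1)^2/m.$$

*Proof.* Generate the types, actions and rewards of the batch. Give its $2n$ states and $s_*$ independent uniform indices in $\{1,\dots,m\}$, and then apply the random permutations. The event that all indices are distinct is independent of the types and has probability at least $1-(2n+1)^2/m$. On this event, the named states are uniformly random distinct members of their cells, whatever their types. The batch and $s_*$ are then the same randomized function of the cell-level observations in both lifts. $\square$

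### 4.2 A Concealed Decision

Write $\Psi=\Psi(n)$. The function $B(1/h-1/H)$ decreases continuously from $B\gamma\ge1/2$ to $0$. We can therefore choose $h_0$, with discount factor $\beta_0$, such that

$$B(\gamma-\beta_0)=\Psi/2.\tag{8}$$

Put $p=1/(2h_0)\le1/2$. Then $Bp=B/(2H)+\Psi/4$, so $\Psi/4\le Bp\le3/4$. By (1), at least one of the following holds:

$$\text{(I)}\quad h_0\,\epsilon(h_0)\ge\Psi/4,\qquad\qquad\text{(II)}\quad h_0\sqrt{B/n}\ge\Psi/4.$$

In each case we build two templates, indexed by the correct action $\sigma\in\{+,-\}$. Let $j_a=1$ if $a=\sigma$ and $j_a=0$ otherwise.

Every template *restarts* at a uniform type with probability $p$ in each step. We describe only the transitions that occur otherwise. By the Bellman equation, $q_\beta$ differs by a constant from the optimal action value of the restart-free MDP with discount factor $\alpha=\beta(1-p)$. Gaps, spans and approximation errors can thus be computed without restarts. Define

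$$k(\beta)=1-\alpha+\alpha p=1-\beta(1-p)^2,\qquad \phi=\phi(\beta)=\frac{\alpha p}{k(\beta)}.$$

Here $\phi$ is the expected discount over a geometric waiting time with parameter $p$. It is increasing in $\beta$ and satisfies $\alpha p(1-\phi)=(1-\alpha)\phi$.

For $\beta\ge\beta_0=1-2p$ we have $p\le k(\beta)\le4p$. Also $\phi(\gamma)-\phi(\beta_0)=p(1-p)(\gamma-\beta_0)/(k(\gamma)k(\beta_0))$. Hence

$$\phi(\gamma)\ge\frac1{16},\qquad\frac{\gamma-\beta_0}{32p}\le\phi(\gamma)-\phi(\beta_0)\le\frac{\gamma-\beta_0}{p}.\tag{9}$$

Both constructions contain a decision type $D$ and a decoy $D'$, which share a cell. They also contain types $X_+$, $X_-$ and $W$, in three other cells. Under action $a$:

- $D$ moves to $W$ with probability $(1+j_a)p/2$, and otherwise stays.
- $D'$ moves to $W$ with probability $(1-j_a)p/2$, to $X_a$ with probability $1/2$, and otherwise to $D$.

The correct action doubles the rate of progress from $D$. The decoy cancels this effect, so the transitions observed from the cell $\{D,D'\}$ do not depend on $\sigma$. The types $X_a$ allow $D'$ to have the same values as $D$ nonetheless.

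**Lemma 11.** *Let $x$ be the optimal value function of the restart-free MDP with discount factor $\alpha$, and let $\Delta=(1-\phi)x(W)$. Suppose that $D$ and $D'$ have zero reward, that $x(W)\ge0$, and that*

$$x(X_a)=\phi\,x(W)+2pj_a\Delta\qquad\text{for }a=\pm.\tag{10}$$

*Then $D$ and $D'$ have the same action values, and the action $-\sigma$ has gap $\alpha p\Delta/2$.*

*Proof.* Try $x(D)=\phi\,x(W)$, so that $x(W)-x(D)=\Delta$. Action $a$ at $D$ then has value

$$\alpha\big(x(D)+(1+j_a)p\Delta/2\big).$$

This is largest for $a=\sigma$, where it equals $x(D)$. The Bellman equation at $D$ therefore holds. At $D'$, action $a$ has value $\alpha\big(x(D)+pj_a\Delta+(1-j_a)p\Delta/2\big)$, which is the same. $\square$

It remains to produce the difference (10) between $X_+$ and $X_-$ without revealing $\sigma$. The process stays in $X_a$ for about $1/p$ steps, so a very small difference per step is enough. In case (I) we hide it in the approximation error, and in case (II) in the sampling noise.

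### 4.3 Inexact Features

Assume (I) and let $c=\phi(\beta_0)$. There are nine types, in the cells

$$\{D,D'\},\quad\{X_+,X_+'\},\quad\{X_-,X_-'\},\quad\{W\},\quad\{G\},\quad\{T\}.$$

The remaining transitions are as follows.

- Under both actions, $X_a$ moves to $G$ with probability $2p^2j_a$, to $W$ with probability $p-2p^2j_a$, and otherwise to $X_a$.
- $X_a'$ does the same with $1-j_a$ in place of $j_a$. In particular, it moves to $X_a$ with probability $1-p$.
- Under both actions, $W$ moves to $G$ with probability $p$, and otherwise stays.
- At $G$, action $+$ moves to $T$ with probability $p$ and otherwise stays. Action $-$ stays.
- $T$ is absorbing.

The rewards are $\lambda=Bp$ at $T$, zero for action $+$ at $G$, and $\lambda c$ elsewhere. The law $O$ does not depend on $\sigma$.

To compute the values, divide the rewards by $\lambda$ and subtract $c$. Comparing the two stationary choices at $G$ gives

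$$x(G)=\frac{(\phi-c)_+}{1-\alpha},\qquad x(W)=\phi\,x(G),\qquad x(X_a)=\phi\big[x(W)+2pj_a(x(G)-x(W))\big].$$

Since $\phi\,(x(G)-x(W))=\Delta$, condition (10) holds for every $\beta$.

*Accuracy.* By Lemma 11, $q_\beta$ can vary only on the blocks of the cells $\{X_a,X_a'\}$. The two values there differ by $2\lambda\alpha p^2(x(G)-x(W))$. The distance from $q_\beta$ to $\mathcal F$ is half of this, namely

$$\lambda p\,\phi\,(\phi-c)_+.$$

It is zero for $h\le h_0$. For $h>h_0$, (8), (9) and (I) bound it by

$$\lambda(\gamma-\beta_0)=\frac{\Psi}{4h_0}\le\epsilon(h_0)\le\epsilon(h).$$

*Span.* The rewards lie in $[0,\lambda]\subset[0,1]$ and $1-\alpha\ge p$. Thus $\mathrm{sp}(v_\beta)\le\lambda/p=B$.

*Gap.* At the type $z_0=D$, Lemma 11, (8) and (9) give

$$\mathrm{gap}_\gamma(z_0,-\sigma)=\tfrac12\lambda\,\phi(\gamma)^2\,(\phi(\gamma)-c)\ge2^{-15}\Psi.$$

### 4.4 Exact Features

Assume (II). Start with five *phases* $D,D',X_+,X_-,W$. Under both actions, $X_a$ moves to $W$ with probability $p$ and otherwise stays, and $W$ is absorbing. Define nominal rewards

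$$y(D)=y(D')=0,\qquad y(X_a)=2pj_a,\qquad y(W)=1.$$

For these rewards, $x(W)=1/(1-\alpha)$, $\Delta=1/k(\beta)$ and $x(X_a)=\phi\,x(W)+2pj_a/k(\beta)$. So (10) holds for every $\beta$, and the action $-\sigma$ has gap $\phi/2$ at $D$.

We deliver the nominal rewards through a noisy signal. A type is a pair $(z,i)$, where $z$ is a phase and $i\in\{-1,0,1\}$. Its reward is $(2+i)/4$. In each step, independently of the phase transition, $i$ is redrawn with probability $1/B$ and is otherwise kept. In phases $D$ and $D'$ the new signal is $0$. In any other phase $z$ it is $\pm1$ with mean $\lambda y(z)$, where now $\lambda=\Psi/16$.

For each $i$, the types $(D,i)$ and $(D',i)$ share a cell. All other cells are singletons. This gives 15 types and 12 cells.

Let $x(z,a)$ denote the nominal action values. Substitution in the Bellman equation shows that, up to an additive constant,

$$q_\beta((z,i),a)=Ji+\frac{\alpha J\lambda}{B}\,x(z,a),\qquad J=\frac1{4(1-\alpha+\alpha/B)}\le\frac B4.$$

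*Accuracy.* By Lemma 11, $q_\beta\in\mathcal F$ for every $\beta$.

*Span.* Since $0\le x\le1/p$ and $\lambda\le Bp$, we have $\mathrm{sp}(v_\beta)\le B/2+\lambda/(4p)\le B$.

*Gap.* At $\beta=\gamma$ we have $\alpha\ge1/4$ and $1-\alpha\le1/H+p\le7/(4B)$. Hence $J\ge B/11$. At the type $z_0=(D,0)$,

$$\mathrm{gap}_\gamma(z_0,-\sigma)\ge\frac14\cdot\frac1{11}\cdot\frac\Psi{16}\cdot\frac1{32}\ge2^{-15}\Psi.$$

*Information.* The laws $O_+$ and $O_-$ of the two templates differ only through signals redrawn in a phase $X_a$. Such a redraw has probability at most $1/B$. Its mean is $\lambda/h_0$ in one template and $0$ in the other, so its Kullback–Leibler divergence is at most $2(\lambda/h_0)^2$. By (II),

$$\mathrm{KL}(O_+^{\otimes n}\,\|\,O_-^{\otimes n})\le\frac{2n\lambda^2}{Bh_0^2}\le\frac18.$$

Pinsker's inequality gives $\mathrm{TV}(O_+^{\otimes n},O_-^{\otimes n})\le1/4$.

### 4.5 The Lower Bound

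*Proof of Theorem 9.* In either case, all lifts of both templates satisfy Assumption 2, and the total variation distance is at most $1/4$. Take $m=4(2n+1)^2$. By Lemma 10, for every learner and every $t$,

$$\tfrac12\sum_{\sigma}\mathbf E_\sigma\,\pi_t(-\sigma\mid s_*)\ge\tfrac14.$$

Fix a lift and a policy, and let $b_t$ be the probability of type $z_0$ at time $t$. This type is kept with probability at least $(1-p)^2$ under both actions, and it is entered through restarts. Thus

$$b_0\ge1/15,\qquad b_{t+1}\ge(1-2p)\,b_t+p/15.$$

By induction, $b_t\ge1/30$ for all $t$. Given its type, the state at time $t$ is uniform. Averaging (2) over $\sigma$, the permutations and the batch therefore gives

$$\mathbf E\,e(\pi)\ge2^{-15}\Psi\cdot\frac1{30}\cdot\frac14\ge2^{-22}\Psi.$$

Some fixed choice of $\sigma$ and of the permutations attains at least this average. $\square$

*Remark* 12. Take exact features and $B=H$, so that the span is unrestricted. Then $\Psi(n)$ is of order $\min\{1,\sqrt{H^3/n}\}$. For fixed $d$ and $C$, achieving a total discounted loss $\zeta\ll H$ takes order $H^5/\zeta^2$ samples, up to a logarithm. The tabular order is $H^3/\zeta^2$ [3, 18].

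## 5 Unknown Accuracy

The best horizon in (1) depends on $\epsilon(\cdot)$. One might hope to choose it from the batch, so that the bias disappears when the features are exact. Call a learner *consistent* if its worst-case expected loss over aggregated instances with $\epsilon\equiv0$ tends to zero as $n\to\infty$. By Theorem 5, approximate value iteration with the true discount factor is consistent.

**Theorem 13.** *Let $d\ge4$, $C\ge8$ and $\epsilon(h)=\epsilon>0$. The worst-case expected loss of every consistent learner has limit inferior at least $\min\{1,H\epsilon\}/128$ as $n\to\infty$.*

*Proof.* The first template is a variant of the aggregation example of [14]. Let $\kappa=\min\{\epsilon,1/(4H)\}$ and $b=\gamma\kappa H/4$. The cells are $\{D,D'\}$ and $\{X,X'\}$, and there are no restarts.

- At $D$ and $D'$, action $+$ pays $b$ and leads to $D$.
- Action $-$ pays $0$. It leads from $D$ to $D$ and from $D'$ to $X$.
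- Under both actions, $X$ and $X'$ lead to $X$. They pay $b$ and $b+2\kappa$ respectively.

For every $\beta$, the types $D,D',X$ have value $bh$, and $X'$ has value $bh+2\kappa$. The action values at $D$ and $D'$ agree. The approximation error is thus $\kappa$, and the span is $2\kappa\le1$. The type $D$ is absorbing, has initial probability $1/4$, and action $-$ has gap $b$ there.

In the second template, each type behaves in each step like a uniformly chosen type of its cell in the first template. The law $O$ is unchanged, and the features are now exact. Always playing $-$ shows that the span is at most $2(b+\kappa)\le1$.

At discount $\gamma$ in the second template, always playing $+$ from $D$ yields $bH$. Playing $-$ once and then $+$ yields $\gamma bH+\gamma\kappa H/2=bH+b$. So action $+$ has a positive gap at $D$. Under any policy, the type at time $t$ is $D$ with probability at least $2^{-t}/4$.

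Lift both templates with $m=n(2n+1)^2$, and take $z_0=D$. By consistency and (2), $\mathbf E\,\pi_t(+\mid s_*)\to0$ for each $t$ in the second lift. By Lemma 10, the same holds in the first. There, (2) and dominated convergence give

$$\liminf_{n\to\infty}\mathbf E\,e(\pi)\ge b/4\ge\min\{1,H\epsilon\}/128.\qquad\square$$

When $H\ge1/\epsilon$, every consistent learner therefore loses a constant per step, while the best lower discount factor loses $O(\sqrt{B\epsilon})$. This is a separation between actual losses, not between bounds.

*Remark* 14. Petrik and Scherrer [12] recommend a line search over $\beta$. Theorem 13 shows that such a search needs information beyond the batch, for example rollouts. A short list of candidates is then enough. The algorithms of Section 3 use $\epsilon(\cdot)$ only to choose $\beta$, so they can be run for each $\beta=\gamma(1-2^{-i})$ with $0\le i\le\lceil\log_2n\rceil$. Rounding any $\beta$ down to this list does not increase the last two terms of (1). The first term at most doubles, or else is at most $B/n$. The best policy on the list thus satisfies Theorem 8 with a larger constant.

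## 6 Conclusion and Future Work

We determined the minimax loss of batch learning with features that approximate the optimal value functions, for an arbitrary nondecreasing dependence of their error on the horizon. One lower discount factor attains it. In this setting, the trade-off between discount error and approximation error belongs to the problem itself, and no choice of algorithm removes it.

Several questions remain. We did not optimize the constants, and the dependence of the sample size on $C$ and $d$ is not determined. Beyond aggregation, we do not know an efficient algorithm that attains the bound. The lower bound concerns independent transitions and Markov policies. Long trajectories and online interaction carry more information, so our results do not by themselves account for the Tetris experiment. It would be interesting to find how (1) changes with the length of the observed trajectories.

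## References

[1] R. Amit, R. Meir, and K. Ciosek. Discount factor as a regularizer in reinforcement learning. In *ICML*, 2020.

[2] P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. In *ICML*, 2023.

[3] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[4] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

[5] H. Hu, Y. Yang, Q. Zhao, and C. Zhang. On the role of discount factor in offline reinforcement learning. In *ICML*, 2022.

[6] N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. In *AAMAS*, 2015.

[7] N. Jiang, S. Singh, and A. Tewari. On structural properties of MDPs that bound loss due to shallow planning. In *IJCAI*, 2016.

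[8] J. Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.

[9] J. Lee and E. K. Ryu. Finite-time bounds for average-reward fitted Q-iteration. In *NeurIPS*, 2025.

[10] R. Lefebvre and A. Durand. On shallow planning under partial observability. arXiv:2407.15820, 2024.

[11] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9, 2008.

[12] M. Petrik and B. Scherrer. Biasing approximate dynamic programming with a lower discount factor. In *NIPS*, 2008.

[13] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS*, 2012.

[14] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

[15] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31, 2006.

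[16] T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. In *UAI*, 2020.

[17] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[18] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
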